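# The exact order of the error in the random matrix formula for the mutual information of a time and frequency dependent Rayleigh channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a centered Gaussian channel with $T$ transmit and $N\le T$ receive antennas, no spatial correlation, and finitely many independent taps with powers $p_\ell$ and a common time correlation $\gamma$. Hachem, Moustakas and Pastur showed that its mutual information per receive antenna approaches the Marchenko–Pastur formula when the arrays grow and the coherence time stays bounded. It is shown here that the largest error of this formula over a compact interval of signal to noise ratios is bounded above and below by constant multiples of $T^{-2}\operatorname{Tr}R^3$, where $R=[\sqrt{p_\ell p_{\ell'}}\,\gamma(\ell-\ell')]$. The constants depend on the interval only, so the result covers all array sizes, delay profiles and Doppler spectra. An example shows that the error can change sign. For non-centered channels with a bounded deterministic part and summable $\gamma$, we prove that the error vanishes whenever $T^{-2}\operatorname{Tr}R^3\to0$, without determining its order.

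## 1. Introduction and problem statement

Since the work of Telatar [18], the mutual information of a multiple antenna link has commonly been evaluated by replacing the eigenvalue distribution of the channel with its random matrix limit. Hachem, Moustakas and Pastur [12] justified this for channels that vary in both time and frequency. In their model, the signal received at time $k$ is
$$y(k)=\sqrt\rho\,\sum_\ell H(k,\ell)s(\ell)+v(k),$$
where the $N\times T$ blocks $H(k,\ell)$ are known at the receiver, the input and the noise are white and Gaussian, and $\rho$ is the Signal to Noise Ratio (SNR). The mutual information per receive antenna is the integral of $\log(1+\rho\lambda)$ against the density of states of the operator $HH^*$. It is proven in [12] that its difference from an explicit formula vanishes when $N$ and $T$ grow at the same rate, provided in particular that the coherence time stays bounded.

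That theorem comes without a rate. Its authors note that their estimates can be improved, and that fixed arrays with a growing number of taps could also be considered. They expect that other tools are needed to relax the coherence time assumption, which excludes the Jakes model.

The purpose of this paper is to find how far such improvements can go. For a centered channel, the formula depends neither on the power delay profile $p$ nor on the time correlation $\gamma$, so their whole effect lies in the error. We show that, for $N\le T$, the maximal error on a compact SNR interval has the exact order
$$\varepsilon=\frac{\operatorname{Tr}R^3}{T^2},\qquad R=\bigl[\sqrt{p_\ell p_{\ell'}}\,\gamma(\ell-\ell')\bigr]_{\ell,\ell'} .$$
No asymptotic regime is assumed.

In the communication literature, upper bounds of order $T^{-2}$ per antenna are known for flat channels [11] and for time invariant frequency selective channels [7]. Gaussian matrices with a general bounded covariance are treated in [19], with a rate that is at best $T^{-2}$. For the present model, Hachem, Hardy and Shamai [10, Prop. 5] prove convergence, without a rate, for a growing number $L$ of taps when $N=T$, the fading is independent in time and $\max p_\ell=O(1/L)$.

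In random matrix theory, the general upper bounds of [2] are stated in terms of the norm of the covariance of the entries, which is infinite for the Jakes model. The method of [4] gives expansions in powers of $1/T$ with arbitrary matrix coefficients, but does not address the gain due to delay and Doppler spread. For Hermitian band matrices of width $W$ with independent entries and particular profiles, corrections of order $W^{-2}$ are known for the density of states [6] and for each fixed moment [1]. These are the closest predecessors of our estimate. We know of no earlier two-sided bound that is uniform in the profile and in the correlation.

The proof expands moments over chord diagrams weighted by commutation phases, in the spirit of [17]. It uses the known relation between connected diagrams and rectangular free cumulants [3, 14]. The use of Chebyshev polynomials with reduced diagrams is familiar from [8]. Two estimates are specific to this paper. First, every diagram with a crossing has weight at most $\varepsilon$. Second, the factorially many connected diagrams of size $n=O(\log(1/\varepsilon))$ have total weight at most $\varepsilon e^{o(n)}$ as $\varepsilon\to0$, even with a single antenna.

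The results are stated in Section 2 and applied to some usual channel models in Section 3. Section 4 presents the diagram expansion, Section 5 proves the main estimate, and Section 6 completes the proofs.

## 2. Assumptions and the results

As in [12], let $X=[X(k,\ell)]_{k,\ell\in\mathbb Z}$ have the $N\times T$ blocks $X(k,\ell)=\sqrt{p_{k-\ell}/T}\,W(k,\ell)$, where $W$ is a centered circular complex Gaussian field with
$$\mathbb E\bigl[W_{n,t}(k,\ell)\overline{W_{n',t'}(k',\ell')}\bigr]=\delta_{n,n'}\,\delta_{t,t'}\,\delta_{k-\ell,k'-\ell'}\,\gamma(k-k').$$
Write $\chi(x)=\exp(2\pi\imath x)$. Our assumptions are the following.

1. $1\le N\le T$. We put $c=N/T$.
2. $p$ is a finitely supported probability measure on $\mathbb Z$.
3. $\gamma(k)=\int\chi(k\nu)\,q(d\nu)$, where the Doppler spectrum $q$ is any probability measure on $[0,1)$.

The case $N>T$ reduces to Assumption 1 by taking adjoints and rescaling $\rho$. Assumption 3 only says that $\gamma$ is a covariance function with $\gamma(0)=1$. Except in Proposition 2.1, the channel is centered: $H=X$.

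Let $H^M$ consist of the block rows $-M,\dots,M$ of $H$. Then (see Section 4.1)
$$\lim_{M\to\infty}\frac{\mathbb E\log\det(I+\rho H^MH^{M*})}{(2M+1)N}=\int\log(1+\rho\lambda)\,\mu(d\lambda),\tag{1}$$
where $\mu$ is the mean density of states of $HH^*$. The formula of [12] replaces $\mu$ by a measure $\boldsymbol\pi$, which in the centered case is the Marchenko–Pastur law with mean $1$ and ratio $c$. We study
$$\mathcal E(\rho)=\int\log(1+\rho\lambda)\,(\mu-\boldsymbol\pi)(d\lambda).$$
The matrix $R$ is nonnegative with trace one. We put
$$\kappa=\operatorname{Tr}R^3\in(0,1],\qquad\varepsilon=\kappa/T^2 .$$

**Theorem 2.1.** *Let $0<\rho_1<\rho_2<\infty$. There is a constant $C$, depending only on $\rho_1$ and $\rho_2$, such that every centered channel satisfying Assumptions 1–3 obeys*
$$\bigl|\mathcal E(\rho)-\tfrac13\varepsilon\rho^3\bigr|\le C\varepsilon\rho^4,\qquad 0\le\rho\le\rho_2,\tag{2}$$
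*and*
$$C^{-1}\,\frac{\operatorname{Tr}R^3}{T^2}\ \le\ \max_{\rho_1\le\rho\le\rho_2}|\mathcal E(\rho)|\ \le\ C\,\frac{\operatorname{Tr}R^3}{T^2}.\tag{3}$$

By (2), there is an absolute SNR below which the formula underestimates the mutual information by at least $\varepsilon\rho^3/4$. At higher SNR, the maximum in (3) is needed.

**Theorem 2.2.** *Consider the centered channel with $N=T$, $\gamma(k)=\delta_{k,0}$, and $p$ uniform on $\{K,K^2,\dots,K^K\}$. For $\rho>0$, define $\theta\in(0,1)$ by $\rho=\theta/(1-\theta)^2$. Then, uniformly in $T$,*
$$K^2T^2\,\mathcal E(\rho)\xrightarrow[K\to\infty]{}\frac{\theta^3}{3}-\frac{\theta^4}{2}.$$
*In particular, for large $K$ and every $T$, the error changes sign near $\rho=6$.*

Now let $H=A+X$, where $A=[A(k-\ell)]$ is deterministic and finitely many $A(k)$ are nonzero. For summable $\gamma$, the measure $\boldsymbol\pi$ is defined by the equations of [12, Th. 2.2], and $\mathcal E$ is defined as above.

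**Proposition 2.1.** *Consider a sequence of such channels satisfying Assumptions 1–3. Assume that the operator norms $\|A\|$ are bounded and that each $\gamma$ is summable, with no uniform bound on the sum. If $\varepsilon\to0$, then $\mathcal E(\rho)\to0$ for every $\rho>0$.*

*For a single such channel with $A(k)=0$ for $k\ne0$, we have, as $\rho\to0$,*
$$\mathcal E(\rho)=\frac{\rho^3}{3T^2}\Bigl(\kappa+\frac{3\operatorname{Tr}A(0)A(0)^*}{N}\Bigl|\sum_\ell p_\ell\gamma(\ell)\Bigr|^2\Bigr)+O(\rho^4).\tag{4}$$

Thus the assumptions of [12] on the array sizes and on the coherence time can be replaced by $\varepsilon\to0$. By (2), no weaker condition suffices, already for $A=0$.

Formula (4) shows that (2) does not extend to non-centered channels. Indeed, for $\gamma(k)=\delta_{k,0}$ the second term is proportional to $p_0^2$, which can be much larger than $\kappa=\sum p_\ell^3$. We do not determine the exact order in the non-centered case. We also note that the constant in Theorem 2.1 is not explicit.

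## 3. Some channel models

Let $F:\ell^2(p)\to L^2(q)$ be the operator with kernel $\chi(\nu\ell)$. Since $F^*F$ and $R$ have the same nonzero eigenvalues, the Schatten norms of $F$ satisfy
$$\|F\|_{2k}^{2k}=\operatorname{Tr}R^k,\qquad\|F\|\le\kappa^{1/6}.\tag{5}$$
Part (b) of the next lemma is an elementary analogue of Luecking's criterion for Toeplitz operators [15].

**Lemma 3.1.** *(a) With $\boldsymbol g=\sum_k|\gamma(k)|\le\infty$, we have $\sum p_\ell^3\le\kappa\le\boldsymbol g^3\sum p_\ell^3$.*

*(b) If $p$ is uniform on $K$ consecutive delays and $J_j=[j/K,(j+1)/K)$, then*
$$(2/\pi)^6\sum_{j=0}^{K-1}q(J_j)^3\le\kappa\le e^{6\pi}\sum_{j=0}^{K-1}q(J_j)^3 .$$

*Proof.* By Jensen's inequality, $\kappa\ge\sum_j\langle u_j,Ru_j\rangle^3$ for every orthonormal basis $(u_j)$. The canonical basis and the inequality $R\le\boldsymbol g\operatorname{diag}(p)$ give (a).

For (b), we may take the delays $0,\dots,K-1$. Then $R=\int u_\nu u_\nu^*\,q(d\nu)$ with $u_\nu=K^{-1/2}(\chi(\nu\ell))_\ell$. Let $\nu_j$ be the midpoint of $J_j$. The $u_{\nu_j}$ are orthonormal and $|\langle u_\nu,u_{\nu_j}\rangle|\ge2/\pi$ on $J_j$, which gives the lower bound.

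For $\nu\in J_j$, write
$$\chi(\nu\ell)=\sum_{h\ge0}\frac{(\imath\pi)^h}{h!}\,\bigl(2K(\nu-\nu_j)\bigr)^h\,\chi(\nu_j\ell)\,(\ell/K)^h .$$
The kernel equal to $\chi(\nu_j\ell)$ on $J_j$ has singular values $q(J_j)^{1/2}$, and the factors on its two sides are bounded by one. The triangle inequality for $\|\cdot\|_6$ gives the upper bound. ∎

By (a), a channel with $K$ taps has $\kappa\ge K^{-2}$. With a bounded number of taps, the order in (3) is therefore exactly $T^{-2}$, whatever the Doppler spectrum.

Now take $K$ consecutive taps of equal power and a Doppler frequency $f_d\le1/2$. Part (b) gives the following orders in (3).

| Doppler model | Order of the error |
|---|---|
| Flat spectrum on $[-f_d,f_d]$, or $\gamma(k)=e^{-f_d\lvert k\rvert}$ | $T^{-2}(1+Kf_d)^{-2}$ |
| Jakes spectrum $\pi^{-1}(f_d^2-\nu^2)^{-1/2}$ | $T^{-2}(1+Kf_d)^{-3/2}$ |

The exponent $3/2$ comes from the edges of the Jakes spectrum: when $Kf_d\ge1$, the $j$-th full interval from an edge has mass of order $(jKf_d)^{-1/2}$. In these models, with fixed arrays, the formula becomes exact if and only if $Kf_d\to\infty$. Many taps alone are not enough.

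## 4. An overview of the diagram expansion

### 4.1 The moments

A *diagram* of size $n$ is a partition of the positions $1,\dots,2n$, placed on a circle, into *chords*, each joining an odd position to an even one. There are $n!$ diagrams. Chords $(i,j)$ and $(i',j')$ *cross* if $i<i'<j<j'$ or $i'<i<j'<j$. This defines the *crossing graph*, and a diagram is *connected* if this graph is.

Every chord encloses an even number of positions, so it crosses an even number of chords. Consequently, **a crossing graph with at least one edge contains an induced cycle**.

Apply Wick's formula to $m_n=N^{-1}\mathbb E\operatorname{Tr}[(HH^*)^n](0,0)$. The antenna indices sit in the $2n$ gaps between positions. As in the usual genus expansion, a diagram $D$ identifies these gaps in $n+1-2g(D)$ classes, where the integer $g(D)\ge0$ vanishes exactly when $D$ has no crossing. Let $v(D)\ge1$ be the number of classes of receive indices.

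The two ends of a chord $e$ carry the same delay $\tau_e$. The time indices are $k_0=0$ and $k_j=k_{j-1}+(-1)^j\tau_{e(j)}$, where $e(j)$ is the chord at position $j$. A chord $e$ with odd end $i$ and even end $j$ contributes $p_{\tau_e}\gamma(k_{i-1}-k_j)$, and
$$k_{i-1}-k_j=\sum_f\Omega_{ef}\tau_f .$$
Here $\Omega_{ef}=0$ unless $f$ crosses $e$. In that case $\Omega_{ef}=(-1)^{a+b}$, where $a$ is the left end of $e$ and $b$ is the end of $f$ enclosed by $e$. Therefore
$$m_n=\sum_Dc^{v(D)-1}T^{-2g(D)}w(D),\qquad w(D)=\mathbb E\prod_e\gamma\bigl((\Omega\tau)_e\bigr)=\mathbb E\,\chi\Bigl(\sum_{e,f}\Omega_{ef}\nu_e\tau_f\Bigr),\tag{6}$$
where all the $\tau_e\sim p$ and $\nu_e\sim q$ are independent. The diagrams without crossings have $w=1$ and sum to the $n$-th moment of $\boldsymbol\pi$.

The moments of the mean eigenvalue distribution of $H^MH^{M*}$ tend to the $m_n$, since only boundedly many diagonal blocks of a given power feel the truncation. As $m_n\le n!$, Carleman's criterion shows that this distribution converges to the unique measure $\mu$ on $[0,\infty)$ with moments $m_n$. Uniform integrability gives (1).

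Let $\beta_n$ be the sum (6) restricted to connected diagrams. We have $\beta_1=1$ and $\beta_2=0$. The only connected diagram of size three is $\{14,25,36\}$, for which
$$w=\mathbb E\,\gamma(\tau_3-\tau_2)\gamma(\tau_2-\tau_1)\gamma(\tau_1-\tau_3)=\kappa .$$
Those of size four are $\{16,25,38,47\}$ and $\{14,27,36,58\}$, both with $w=(\operatorname{Tr}R^2)^2$. All three have genus one, and
$$\beta_3=\varepsilon,\qquad\beta_4=(1+c)(\operatorname{Tr}R^2)^2/T^2 .\tag{7}$$
In particular, $\mu$ and $\boldsymbol\pi$ share their first two moments, and their third moments differ by $\varepsilon$. The main estimate of the paper is the following.

**Proposition 4.1.** *For all $\xi>1$ and $\Lambda>0$ there are $C,\varepsilon_0>0$ such that*
$$|\beta_n|\le C\varepsilon\,\xi^n\qquad\text{whenever }\varepsilon\le\varepsilon_0\text{ and }3\le n\le\Lambda\log(1/\varepsilon).$$

### 4.2 Basic inequalities

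Let $\hat p(y)=\sum_\ell p_\ell\chi(\ell y)$. Applying $F^*$ and $F$ to characters and using (5), we get
$$\mathbb E|\gamma(x\pm\tau)|\le\kappa^{1/6},\qquad\mathbb E|\hat p(y\pm\nu)|\le\kappa^{1/6}\qquad(x\in\mathbb Z,\ y\in\mathbb R).\tag{8}$$

**Lemma 4.1.** *Let the set of chords $Z$ induce a cycle in the crossing graph. For all real $x_e,y_e$,*
$$\Bigl|\mathbb E\,\chi\Bigl(\sum_{e,f\in Z}\Omega_{ef}\nu_e\tau_f+\sum_{e\in Z}(x_e\nu_e+y_e\tau_e)\Bigr)\Bigr|\le\kappa .$$
*In particular, $|w(D)|\le\kappa$ for every diagram with a crossing.*

*Proof.* Join $\nu_e$ to $\tau_f$ when $\Omega_{ef}\ne0$. The resulting graph is one cycle of length $2|Z|$ if $|Z|$ is odd, and two cycles of length $|Z|$ if $|Z|$ is even.

The expectation over a cycle of length $2k$ is the trace of a product of $2k$ operators. Each is $F$, $F^*$ or the complex conjugate of one of them, multiplied by a unitary multiplication operator. By Hölder's inequality and (5), this trace has modulus at most $\operatorname{Tr}R^k$. For odd $|Z|$, we get $\operatorname{Tr}R^{|Z|}\le\kappa$. For even $|Z|$, we get
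$$(\operatorname{Tr}R^{|Z|/2})^2\le(\operatorname{Tr}R^2)^2\le\operatorname{Tr}R\,\operatorname{Tr}R^3=\kappa .$$
The last assertion follows by conditioning on the variables of the chords outside $Z$. ∎

The *rank* $r(D)$ is the largest $r$ for which there are chords $e_1,f_1,\dots,e_r,f_r$ such that $e_i$ crosses $f_i$ and crosses no $f_j$ with $j>i$. The $e_i$ are then distinct, and so are the $f_i$.

**Lemma 4.2.** $|w(D)|\le\kappa^{r(D)/6}$.

*Proof.* We have $|w(D)|\le\mathbb E\prod_{i\le r}|\gamma((\Omega\tau)_{e_i})|$. The variable $\tau_{f_r}$ appears only in the last factor, with coefficient $\pm1$. Integrate it using (8), and repeat. ∎

Suppose that the positions are cut into consecutive intervals numbered $1,\dots,s$. The *cell* of a chord is the pair $(i,j)$, $i\le j$, of the intervals containing its ends. The next lemma is proven in Appendix A.

**Lemma 4.3.** *There are absolute constants $C_0,C_1\ge1$ such that, for all $r\ge1$:*

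*(a) the chords of a diagram of rank at most $r$ occupy at most $C_0rs$ cells, for any cutting into $s$ intervals;*

*(b) at most $(C_1r)^{2m}$ diagrams of size $m$ have rank at most $r$.*

## 5. Proof of Proposition 4.1

### 5.1 Reduction to cores

Let $D$ be connected, of size $n\ge3$. Chords $(i,j)$ and $(i+1,j-1)$ are called *parallel*, and a *run* is a maximal sequence of successively parallel chords. Delete parallel chords two at a time until every run has one or two chords, and renumber the positions.

This preserves parities and connectedness. It yields a connected diagram $S$, the *core* of $D$, whose matrix $\Omega$ is a principal submatrix of that of $D$. In particular, $r(S)\le r(D)$. Since $D$ is recovered by replacing each chord of $S$ with one or more parallel chords, at most $\binom{n-1}{m-1}$ diagrams of size $n$ have a given core of size $m$.

Two chords of $S$ are *twins* if they cross the same chords.

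**Lemma 5.1.** *Suppose that the core $S$ of $D$ has size $m$ and rank at most $r$. Then:*

*(a) $g(D)\ge m/12$;*

*(b) every class of twins of $S$ has at most $6r$ elements;*

*(c) every induced cycle of $S$ has length at most $5r$.*

*Proof.* (a) A class consisting of one gap comes from a chord joining neighbouring positions, which connectedness excludes. A class of two gaps comes from two parallel chords, unless it contains the gap between $2n$ and $1$. Since $D$ has at least $m/2$ runs, it has at most $n-m/2$ parallel pairs. Counting gaps gives
$$2n\ge3(n+1-2g)-(n-m/2+1),$$
so that $6g\ge m/2$.

(b) Twins do not cross one another, and they all cross some common chord. They are therefore linearly ordered, and two consecutive twins bound a strip that meets the circle in two arcs. A chord with one end on these arcs has both ends on them, since otherwise it would cross exactly one of the two twins.

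If a strip contains a chord, then it contains two crossing chords. Otherwise, a chord with both ends on the same arc would cross nothing, and a chord joining the two arcs would be a further twin. Chords of different strips do not cross, so at most $r$ strips are nonempty.

The twins bounding an empty strip are parallel, unless the strip contains the gap between $2m$ and $1$. The class is thus covered by at most $r+2$ runs of $S$, and has at most $2(r+2)\le6r$ elements.

(c) An induced cycle of length at least $3r+3$ contains $r+1$ crossing pairs with no other crossing among them. ∎

### 5.2 Cores of bounded rank

Lemmas 4.2 and 4.3 will dispose of the cores of large rank. For bounded rank, Lemma 4.3 still allows exponentially many cores. We therefore need an exponential gain in addition to the factor $\kappa$.

**Lemma 5.2.** *For all $r\ge1$ and $\eta>0$ there are $m_0$ and $\kappa_0>0$ with the following property. If $\kappa\le\kappa_0$ and the core of $D$ has size $m\ge m_0$ and rank at most $r$, then $|w(D)|\le\kappa\,\eta^m$.*

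*Proof.* The factor $\kappa$ will come from one induced cycle, and the factor $\eta^m$ from symmetrizing the Doppler variables of the other chords.

Let $Z$ be an induced cycle of the core $S$, let $P=S\setminus Z$, and fix a large integer $b$. Cut the positions of $S$ into $s$ intervals of length at most $b$, so that each end of a chord of $Z$ forms an interval by itself. By Lemma 5.1(c), if $m_0$ is large in terms of $b$ and $r$, we can arrange that $s\le3m/b$, and we have $|P|\ge m/2$.

Divide $P$ into *groups* according to the cell and the parity of the left end. Each group has at most $b$ chords. By Lemma 4.3(a), the number of groups is $G\le6C_0rm/b$. The definition of $\Omega$ gives the following property.

($*$) If $e$ and $e'$ belong to the same group and $f$ has no end in the intervals of their cell, then $\Omega_{ef}=\Omega_{e'f}$. This applies to every $f\in Z$.

After conditioning on the variables of the deleted chords, it suffices to bound $w'=\mathbb E\chi(\Phi)$, where
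$$\Phi=\sum_{e,f\in S}\Omega_{ef}\nu_e\tau_f+\sum_{e\in S}(x_e\nu_e+y_e\tau_e)$$
for fixed $x_e\in\mathbb Z$ and $y_e\in\mathbb R$. Let $\Phi_Z$ collect the terms that contain a variable of a chord of $Z$. Then
$$\Phi=\Phi_Z+\sum_{e\in P}y_e\tau_e+\sum_{e\in P}\nu_eu_e,\qquad u_e=x_e+\sum_{f\in P}\Omega_{ef}\tau_f .$$

Permuting the $\nu_e$ within each group preserves their joint law and, by ($*$), leaves $\Phi_Z$ unchanged. We may therefore replace $\chi(\sum_P\nu_eu_e)$ with the product over the groups $B$ of
$$U_B=\frac1{|B|!}\sum_{\sigma}\chi\Bigl(\sum_{e\in B}\nu_eu_{\sigma(e)}\Bigr),$$
where $\sigma$ runs over the permutations of $B$. The $U_B$ contain no variable of $Z$. Integrating those variables first with Lemma 4.1, and then using the Cauchy–Schwarz inequality, we get
$$|w'|\le\kappa\,\mathbb E\prod_B|U_B|\le\kappa\Bigl(\mathbb E\prod_BY_B\Bigr)^{1/2},\tag{9}$$
where
$$Y_B=\mathbb E\bigl[\,|U_B|^2\mid\tau\bigr]=\frac1{|B|!}\sum_\sigma\prod_{e\in B}\gamma(u_e-u_{\sigma(e)}) .$$

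By Lemma 5.1(b), at most $(6r)^{|B|}$ permutations send every chord to a twin. Hence
$$0\le Y_B\le\frac{(6r)^{|B|}}{|B|!}+M_B,$$
where $M_B$ is the maximum of $|\gamma(u_e-u_{e'})|$ over the pairs $e,e'\in B$ that are not twins, or zero if there is no such pair.

For such a pair, some chord $f$ crosses exactly one of $e,e'$, and $f\in P$ by ($*$). So $\tau_f$ has coefficient $\pm1$ in $u_e-u_{e'}$, and (8) gives $\mathbb EM_B^{2b}\le\mathbb EM_B\le b^2\kappa^{1/6}$. If $\kappa_0$ is small in terms of $b$, then $\|M_B\|_{L^{2b}}\le1/b!$. Using $k!\ge(k/3)^k$, we obtain
$$\|Y_B\|_{L^{2b}}\le\frac{2(6r)^{|B|}}{|B|!}\le\Bigl(\frac{36r}{|B|}\Bigr)^{|B|}.$$

We now use Finner's inequality [9]. It states that if nonnegative functions $Y_B$ of independent variables are such that each variable enters at most $k$ of them, then $\mathbb E\prod Y_B\le\prod\|Y_B\|_{L^k}$. By ($*$), $\tau_f$ enters $Y_B$ only if $f$ has an end in an interval of the cell of $B$. Each interval is used by at most $b$ groups, so we can take $k=2b$.

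Finally, the convexity of $x\log x$ gives
$$\prod_B|B|^{|B|}\ge\Bigl(\frac{|P|}{G}\Bigr)^{|P|}\ge\Bigl(\frac{b}{12C_0r}\Bigr)^{|P|}.$$
For $b\ge432C_0r^2$, inequality (9) thus yields $|w'|\le\kappa\,(432C_0r^2/b)^{m/4}$. It remains to choose $b$ large in terms of $r$ and $\eta$. ∎

### 5.3 End of the proof

We may assume that $\eta=\xi-1<1$. For a core $S$, let $\omega(S)$ be the supremum of $T^{-2g(D)}|w(D)|$ over the diagrams $D$ with core $S$. We claim that, for small $\varepsilon$,
$$\sum_{S\text{ of size }m}\omega(S)\le C\varepsilon\,\eta^m,\qquad m\le\Lambda\log(1/\varepsilon).\tag{10}$$
Since $c\le1$, this gives
$$|\beta_n|\le C\varepsilon\sum_m\binom{n-1}{m-1}\eta^m\le C\varepsilon\,\xi^n .$$
By Lemma 4.1, the sum in (10) is at most $m!\,\varepsilon$. We may therefore assume that $m$ exceeds a constant depending on $\eta$ and $\Lambda$.

*Case 1: $T\ge\varepsilon^{-1/4}$.* For $m\ge24$, Lemma 5.1(a) gives $2g-2\ge m/12$. By Lemma 4.1, the sum is at most $\varepsilon(mT^{-1/12})^m$. Since $m\le4\Lambda\log T$, this is at most $\varepsilon\eta^m$ when $\varepsilon_0$ is small.

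*Case 2: $T<\varepsilon^{-1/4}$.* Then $\kappa<\varepsilon^{1/2}\le\exp(-m/(2\Lambda))$. For $r\ge12$, it follows that
$$\kappa^{r/6}\le\kappa\exp\bigl(-rm/(24\Lambda)\bigr).$$
By Lemmas 4.2 and 4.3(b), the cores of rank greater than $r_0\ge12$ contribute at most
$$\varepsilon\Bigl(\sum_{r>r_0}C_1^2r^2\exp\bigl(-r/(24\Lambda)\bigr)\Bigr)^m .$$
This is at most $\varepsilon\eta^m$ for a suitable $r_0=r_0(\eta,\Lambda)$.

There remain at most $(C_1r_0)^{2m}$ cores. Apply Lemma 5.2 with $r_0$ and $\eta/(C_1r_0)^2$ in place of $r$ and $\eta$, and take $\varepsilon_0\le\kappa_0^2$. These cores then contribute at most $\varepsilon\eta^m$ for $m\ge m_0$. This proves (10). ∎

## 6. Proofs of Theorems 2.1 and 2.2 and of Proposition 2.1

### 6.1 From connected diagrams to Chebyshev moments

For $j\ge1$, we have $\mathbb E(HH^*)^j=m_jI$ and $\mathbb E(H^*H)^j=c\,m_jI$. Indeed, these operators are block diagonal because the delays cancel in pairs. They are scalar by stationarity and unitary invariance, and their diagonal blocks have the same trace by stationarity.

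Decompose a diagram according to the connected component of the chord at position $1$. If this component has $n$ chords, every other chord lies within one of the $2n$ segments that follow its ends. These segments have even lengths, and they hold powers of $H^*H$ and of $HH^*$ alternately. Sum over the pairings inside the segments. The formal series $u=\sum_{n\ge1}m_nx^n$ then satisfies
$$u=xQ(u)+\Delta\bigl(xQ(u)\bigr),\qquad Q(u)=(1+u)(1+cu),\qquad\Delta(s)=\sum_{n\ge3}\beta_ns^n .$$

The series of $\boldsymbol\pi$ satisfies the same equation with $\Delta=0$, so it equals $t$ after the substitution $x=t/Q(t)$. Write $u=t+h(t)$. Since $uQ(t)-tQ(u)=(u-t)(1-ctu)$, the equation becomes
$$h=\frac{Q(t)}{1-ct(t+h)}\;\Delta\Bigl(\frac{t\,Q(t+h)}{Q(t)}\Bigr).\tag{11}$$

Define $\alpha_\pm(\lambda)$ by $\alpha_++\alpha_-=\lambda-1-c$ and $\alpha_+\alpha_-=c$. Then
$$1-x\lambda=\frac{(1-\alpha_+t)(1-\alpha_-t)}{Q(t)}.\tag{12}$$
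The function $\Gamma_n=\alpha_+^n+\alpha_-^n$ is a monic polynomial in $\lambda$ of degree $n$. Put $a_n=\int\Gamma_n\,d(\mu-\boldsymbol\pi)$, so that $a_1=a_2=0$ and $a_3=\beta_3=\varepsilon$. Taking the logarithmic derivative of (12) and integrating each coefficient against $\mu-\boldsymbol\pi$, we find
$$\sum_{n\ge1}a_nt^n=\frac{1-ct^2}{Q(t)}\,h(t).\tag{13}$$

**Lemma 6.1.** *Let $0<\vartheta<1$, $\Lambda>0$ and $n_*=\lfloor\Lambda\log(1/\varepsilon)\rfloor$. There are $C,\varepsilon_0>0$, depending only on $\vartheta$ and $\Lambda$, such that for $\varepsilon\le\varepsilon_0$ and $3\le n\le n_*$,*
$$|\beta_n|\le C\varepsilon\,\vartheta^{-n},\qquad|a_n-\beta_n|\le C\varepsilon^2\vartheta^{-n}.$$

*Proof.* Fix $\vartheta'\in(\vartheta,1)$, and let $\Delta_*$ be the truncation of $\Delta$ at degree $n_*$. Proposition 4.1 with $\xi<1/\vartheta'$ gives the first bound. It also shows that $\Delta_*$ and $\Delta_*'$ are $O(\varepsilon)$ for $|s|\le\vartheta'$.

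For $|t|\le\vartheta$, we have $|Q(t)|\ge(1-\vartheta)^2$ and $|1-ct^2|\ge1-\vartheta^2$. Hence there is $h_0>0$, independent of $c$, such that for $|h|\le h_0$ the argument of $\Delta$ in (11) has modulus at most $\vartheta'$ and the denominators stay away from zero.

With $\Delta_*$ in place of $\Delta$, the right hand side of (11) and its derivative in $h$ are then $O(\varepsilon)$. For small $\varepsilon$, the iteration started at $h=0$ converges uniformly to a holomorphic solution $h_*=O(\varepsilon)$ with $h_*(0)=0$. Substituting this bound in the equation gives
$$\frac{1-ct^2}{Q(t)}\,h_*(t)=\Delta_*(t)+O(\varepsilon^2),\qquad|t|\le\vartheta .$$

Equation (11) determines the $n$-th coefficient of $h$ from the earlier ones and from $\beta_3,\dots,\beta_n$. So $h$ and $h_*$ agree up to degree $n_*$, and the second bound follows from (13) and Cauchy's inequalities. ∎

### 6.2 The upper bound

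For $0\le\rho\le\rho_2$, define $\theta\in[0,1)$ by $\rho=\theta/Q(-\theta)$. Then $\theta\le\theta_2:=\rho_2/(1+\rho_2)$ and $0\le\rho-\theta\le2\rho^2$. By (12) with $t=-\theta$,
$$\log(1+\rho\lambda)=\log(1+\theta\alpha_+)+\log(1+\theta\alpha_-)-\log Q(-\theta).$$

For $0\le\lambda\le(1+\sqrt c)^2$, the numbers $\alpha_\pm$ either lie in $[-1,-c]$ or have modulus $\sqrt c$. For larger $\lambda$, they are positive. In all cases,
$$|\alpha_+|^n+|\alpha_-|^n\le\Gamma_n+4 .$$
Moreover, if $z\ge0$ or $|z|\le\theta$, then
$$\Bigl|\log(1+z)-\sum_{j<n}\frac{(-1)^{j+1}z^j}{j}\Bigr|=\Bigl|\int_0^1\frac{z^ny^{n-1}}{1+yz}\,dy\Bigr|\le\frac{|z|^n}{1-\theta}.$$
Since $\Gamma_n\le2$ on the support of $\boldsymbol\pi$, integration against $\mu$ and $\boldsymbol\pi$ gives
$$\Bigl|\mathcal E(\rho)-\sum_{j<n}\frac{(-1)^{j+1}a_j\theta^j}{j}\Bigr|\le\frac{\theta^n}{1-\theta}\,\bigl(12+|a_n|\bigr).$$

Choose $\vartheta\in(\theta_2,1)$, $\Lambda=2/\log(\vartheta/\theta_2)$ and $n=n_*$. For small $\varepsilon$, Lemma 6.1 bounds the right hand side by $C(\theta/\vartheta)^{n_*}\le C'\varepsilon^2\theta^4$. Using that lemma again, we obtain
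$$\mathcal E(\rho)=\sum_{3\le n<n_*}\frac{(-1)^{n+1}\beta_n\theta^n}{n}+O(\varepsilon^2\theta^4),\qquad|\beta_n|\le C\varepsilon\,\vartheta^{-n},\tag{14}$$
for $\varepsilon\le\varepsilon_0$. All the constants depend only on $\rho_2$. As $\beta_3=\varepsilon$, this proves (2) for $\varepsilon\le\varepsilon_0$.

For $\varepsilon>\varepsilon_0$, use $|\log(1+y)-y+y^2/2-y^3/3|\le y^4/4$ for $y\ge0$. The fourth moments of $\mu$ and $\boldsymbol\pi$ are at most $24$, so $|\mathcal E(\rho)-\varepsilon\rho^3/3|\le12\rho^4$. This completes the proof of (2), which implies the upper bound in (3).

### 6.3 The lower bound

Suppose that $\max_{[\rho_1,\rho_2]}|\mathcal E|/\varepsilon\to0$ along some sequence of channels. After extraction, $c$ and $\varepsilon$ converge.

Assume first that $\varepsilon\to0$. By a diagonal extraction, each $\beta_n/\varepsilon$ with $n\ge3$ tends to a limit $\beta_n^\infty$. These limits satisfy $|\beta^\infty_n|\le C\vartheta^{-n}$ and $\beta_3^\infty=1$. The parameter $\theta$ is continuous in $(\rho,c)$ for $c\in[0,1]$, and strictly increasing in $\rho$. By (14) and dominated convergence, the series
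$$\sum_{n\ge3}(-1)^{n+1}\beta_n^\infty\,\theta^n/n$$
vanishes on a nondegenerate subinterval of $(0,\vartheta)$. This is impossible, because it converges for $|\theta|<\vartheta$ and has a nonzero coefficient.

Assume now that $\varepsilon$ has a positive limit. Then $T$ is bounded, so we may take $c$, and hence $\boldsymbol\pi$, to be constant. Since $m_n\le n!$, we may also assume that $\mu$ converges weakly, with all its moments, to a measure $\mu_\infty$.

The integral $\int\log(1+\rho\lambda)\,d(\mu_\infty-\boldsymbol\pi)$ vanishes on $[\rho_1,\rho_2]$. By differentiation and analytic continuation, the two measures have the same Stieltjes transform, so they coincide. But their third moments differ by $\lim\varepsilon>0$. This contradiction proves Theorem 2.1. ∎

### 6.4 Proof of Theorem 2.2

Here $R=K^{-1}I_K$ on the support of $p$. Hence $\varepsilon=(KT)^{-2}$, and (7) gives $\beta_3=\varepsilon$ and $\beta_4=2\varepsilon$. By (14), it suffices to show that $w(D)=O(K^{-3})$ for each fixed connected diagram of size $n\ge5$.

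By (6), $w(D)=\mathbb P(\Omega\tau=0)$. Suppose that $K>n$ and $\Omega\tau=0$. For every chord $e$,
$$\sum_jd_{e,j}K^j=0,\qquad d_{e,j}=\sum_{f:\ \tau_f=K^j}\Omega_{ef}.$$
The $d_{e,j}$ are integers of modulus less than $K$, so they all vanish.

No column of $\Omega$ is zero, so no value of $\tau$ is taken exactly once. Thus $\tau$ takes at most $\lfloor n/2\rfloor$ values, an event of probability $O(K^{\lfloor n/2\rfloor-n})=O(K^{-3})$. Finally, the limit changes sign at $\theta=2/3$, that is, at $\rho=6$. ∎

### 6.5 Proof of Proposition 2.1

As in Section 4.1, the moments of $\mu$ are $N^{-1}\mathbb E\operatorname{Tr}[(HH^*)^n](0,0)$. Expand $H=A+X$ and apply Wick's formula. Each chord $e$ replaces a pair $(X,X^*)$ by a delay $\tau_e$ followed by a Doppler shift $\nu_e$, and by the adjoint of this operator. It also carries a factor $1/T$.

Pass to the frequency domain. There $A$ is multiplication by a matrix function of norm at most $\|A\|$, delays are multiplications by characters, and Doppler shifts are translations. Averaging over $\tau_e$ therefore produces the factor $\hat p(\sum\pm\nu_f)$, where $f$ runs over the chords that cross $e$.

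With $j$ chords, the antenna indices form $j+1-2g$ loops. Each loop contributes the trace of a product of values of the symbol of $A$ and of its adjoint. This trace is $O(T)$, and it is $O(N)$ for the loop through the first index. By (8), a pairing with a crossing thus contributes $O(T^{-2}\kappa^{1/6})=O(\varepsilon^{1/6})$, with a constant depending only on $n$ and $\|A\|$.

The other pairings sum to the moments of $\boldsymbol\pi$. To see this, replace $(N,T,A)$ with $(dN,dT,A\otimes I_d)$. This changes neither their contribution nor the equations that define $\boldsymbol\pi$. As $d\to\infty$, the crossing terms vanish, while $\mu\to\boldsymbol\pi$ weakly by [12, Th. 2.3], whose assumptions hold because all the other parameters are fixed.

These moments are at most $C^n$, so the measures $\boldsymbol\pi$ are carried by a fixed compact set. If $\varepsilon\to0$, every moment of $\mu-\boldsymbol\pi$ tends to zero. The method of moments, applied along subsequences, gives $\mathcal E(\rho)\to0$.

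For (4), note that no crossing occurs in the first two moments. In the third moment, the crossing terms are the diagram $\{14,25,36\}$, which gives $\varepsilon$, and the three terms in which one of its chords is replaced with $(A,A^*)$. When $A(k)=0$ for $k\ne0$, each of these three terms equals
$$T^{-2}\,\frac{\operatorname{Tr}A(0)A(0)^*}{N}\;\mathbb E\,\gamma(\tau_1)\gamma(-\tau_2).$$
Taylor's formula completes the proof. ∎

## Appendix A. Proof of Lemma 4.3

(a) We use the theorem of Marcus and Tardos [16]. For each permutation matrix there is a constant $C$ such that any $s\times s$ zero-one matrix with more than $Cs$ ones has a submatrix that dominates it entrywise.

Say that the cell $(i,j)$ *covers* $(i',j')$ if $i<i'$ and $j'<j$, and that the two cells *cross* if $i<i'<j<j'$. Let $E_1$ be the set of occupied cells. Let $E_{k+1}$ be the set of cells of $E_k$ that cover two mutually crossing cells of $E_k$.

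The set $E_k\setminus E_{k+1}$ cannot contain four cells
$$(i_1,j_4),\quad(i_2,j_2),\quad(i_3,j_3),\quad(i_4,j_1)$$
with $i_1<\dots<i_4$ and $j_1<\dots<j_4$. Indeed, since $i_4\le j_1$, the second and third cells would cross, and the first would cover both. Hence $|E_k\setminus E_{k+1}|\le Cs$ for an absolute constant $C$.

If $E_{r+2}$ were nonempty, we would find $r+1$ crossing pairs of cells $(e_i,f_i)$ such that $e_i$ covers $e_{i+1}$ and $f_{i+1}$. Chords chosen in these cells would show that the rank exceeds $r$. Therefore $|E_1|\le C(r+1)s\le2Crs$.

(b) We follow the contraction argument of Klazar [13], stopped at an intermediate scale in the spirit of Cibulka [5]. Put $d=C_0r$. At level $h$, cut the positions into $s_h=\lceil2m/2^h\rceil$ intervals of length $2^h$, the last one being possibly shorter. Choose $h_0$ with $d\le2^{h_0}<2d$, and let $h_1$ be the first level with a single interval.

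If $h_1\le h_0$, then $m<d$, and there are only $m!\le d^m$ diagrams.

Otherwise, note that $s_h\le6m2^{-h}$ for $h\le h_1$. Each occupied cell of level $h$ splits into at most four cells. By (a), the occupied cells of level $h$ leave at most $15^{ds_h}$ possibilities for those of level $h-1$. There are thus at most $15^{6m}$ possible sets of occupied cells at level $h_0$.

Each such set contains at most $ds_{h_0}4^{h_0}\le12d^2m$ pairs of positions. The $m$ chords can be chosen among these pairs in at most $(36d^2)^m$ ways. ∎
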